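\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Xb}{\bar{\mathrm{X}}}
\newcommand{\Xh}{\widehat{\mathrm{X}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The Critical Sample Size for Dominating the Empirical Average\\ under Negative Excess Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
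We determine how many observations a single estimator needs in order to dominate the empirical average over all distributions with excess kurtosis at most $-\eps$. The answer is of exact order $\log(1/\eps)/\log\log(1/\eps)$. Below this size the empirical average is admissible among all estimators. Three observations would suffice if an upper bound on the variance were known.
\end{abstract}

\section{Introduction}
This paper concerns the sample size at which negative excess kurtosis becomes useful for estimating a mean. Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ on $\R$, mean $m$ and variance $\sigma^2>0$. We write $\kappa_j$ for the cumulants of $\mu$ and $\gamma_j=\kappa_j/\sigma^j$, so that $\gamma_4\ge-2$ is the excess kurtosis. The empirical average $\Xb_n$ has mean squared error (mse) $\sigma^2/n$.

Starting from $\chi^2$ distributionally robust optimization (DRO), \citet{KK} obtain the estimator
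\begin{align}
\Xb_n+\lambda \mathrm T_n,\qquad \mathrm T_n=\frac1n\sum_{i}(X_i-\Xb_n)^3. \label{kk}
\end{align}
They show that for a platykurtic $\mu$ (that is, $\gamma_4<0$) it beats $\Xb_n$ for every $n\ge3$, provided that $\lambda>0$ is small enough. How small depends on $\mu$. The bound involves $\E\mathrm T_n^2$, and $\lambda$ has the units of $1/\sigma^2$. A statistician who knows only that $\mu$ belongs to
\[
\N_\eps\equiv\{\mu:\ \sigma>0,\ \E X^4<\infty,\ \gamma_4\le-\eps\}
\]
must therefore also learn the scale from the sample.

An estimator is a Borel function of the sample. It \emph{dominates} $\Xb_n$ on $\N_\eps$ if its mse is at most $\sigma^2/n$ for all $\mu\in\N_\eps$, and smaller for some. If no estimator does, $\Xb_n$ is \emph{admissible} on $\N_\eps$. Let $n^\star(\eps)$ be the least $n$ at which $\Xb_n$ is dominated. We ask:
\begin{center}
\textit{Do three observations still suffice when the scale is unknown, and if not, how large is $n^\star(\eps)$?}
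\end{center}

The closest classical results fix the shape of $\mu$. In a location family with $n\ge3$, the average is admissible only for Gaussian errors \citep{KLR}, and polynomial corrections such as (\ref{kk}) go back to \citet{Kagan}. \citet{KZ} treat a nuisance scale, and \citet{Zinger} gives a stability estimate in that setting. At the other extreme, with no restriction on the shape, the usual empirical estimators are admissible \citep{CK,MGV}. Large-sample improvements come from adaptive estimation under symmetry \citep{Stone} and from second-order admissibility theory \citep{GS,Levit}. In DRO, \citet{AP} and \citet{GKL} improve on the sample average approximation with a parameter whose good values depend on the population. Under kurtosis bounds, \citet{Catoni} and \citet{DLLO} improve the deviations of $\Xb_n$, which is a different criterion. To our knowledge, none of these works bounds $n^\star(\eps)$.

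Since $\N_\eps$ stays away from the Gaussian laws, the fixed-shape theory suggests that a fixed number of observations is enough. Our first result (see Theorem \ref{thm:adm}) shows that it is not.
\begin{informal}
For every $n$, the empirical average is admissible on $\N_\eps$ whenever $\eps\le(2n)^{-Cn}$.
\end{informal}
Our second result (see Theorem \ref{thm:dom} and Corollary \ref{cor}) matches the first up to the constant in the exponent.
\begin{informal}
For large $n$ and $\eps\ge n^{-cn}$, an explicit location and scale equivariant estimator has strictly smaller mse than the empirical average at every $\mu\in\N_\eps$. Consequently, as $\eps\to0$,
\[
n^\star(\eps)\asymp\frac{\log(1/\eps)}{\log\log(1/\eps)} .
\]
\end{informal}
No symmetry, density or moment beyond the fourth is assumed. For comparison, some members of $\N_\eps$ cannot be told apart from a Gaussian with $o(\eps^{-2})$ observations (Proposition \ref{prop:gain}). Negative kurtosis can thus be exploited long before it can be detected.

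Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\|\cdot\|$ is the total variation norm of a signed measure, and $Z$ is a standard Gaussian variable. Proofs are collected in the appendices.

\section{Mean squared error and exponential tilts}\label{sec:tilt}
Write an estimator as $\Xh=\Xb_n+g$ and let $S=\sum_{i\le n}(X_i-m)$. Then
\begin{align}
\E(\Xh-m)^2=\frac{\sigma^2}{n}+\frac2n\,\E[Sg]+\E g^2 . \label{risk}
\end{align}
If $\Xh$ dominates $\Xb_n$, then $(n\Xh+X_{n+1})/(n+1)$ dominates $\Xb_{n+1}$, because $X_{n+1}-m$ is centered and independent of $\Xh$. So $\Xb_n$ is admissible on $\N_\eps$ exactly when $n<n^\star(\eps)$.

The cross term in (\ref{risk}) is a derivative. For $\mu$ with all exponential moments, let $\mu_t(dx)\propto e^{tx}\mu(dx)$, and for a functional $G$ let $\D G(\mu)=\frac{d}{dt}G(\mu_t)|_{t=0}$. If $G(\mu)=\E_\mu g$ and $g$ has polynomial growth, differentiation under the integral gives the first of the identities
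\begin{align}
\D G(\mu)=\E_\mu[Sg],\qquad\qquad \D\kappa_j=\kappa_{j+1}. \label{tilt}
\end{align}
The second holds because tilting translates the cumulant generating function. Hence the bias of a dominating estimator is non-increasing along every tilt that stays in $\N_\eps$. Differential inequalities of this kind have been used for admissibility since \citet{HL}.

In this language, (\ref{kk}) works because $\D\kappa_3=\kappa_4<0$. A truncation makes the argument uniform when the scale is bounded above.
\begin{proposition}[Three observations suffice under a variance bound]\label{prop:three}
For all $\eps\in(0,2]$, $s<\infty$ and $n\ge3$, one estimator has mse strictly below $\sigma^2/n$ at every $\mu\in\N_\eps$ with $\sigma\le s$.
\end{proposition}
The growth of $n^\star(\eps)$ is therefore caused by the unbounded scale.

\section{Admissibility of the empirical average}\label{sec:adm}
We first extract two properties of any competitor of $\Xb_n$. Both survive multiplication of $g$ by a positive constant, so a small multiplier cannot get around them.
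\begin{lemma}[Sign and growth of a correction]\label{lem:growth}
Let $\eps\le1$ and let $\Xb_n+g$ have mse at most $\sigma^2/n$ on $\N_\eps$. Then, for some $A<\infty$,
\begin{align}
&\E_\mu[Sg]\le0&&\text{for all }\mu\in\N_\eps,\label{sign}\\
&|g(x)|\le Ar&&\text{whenever $x_1,\dots,x_n$ lie in an interval of radius $r>0$.}\label{growth}
\end{align}
\end{lemma}
In the next two lemmas $g$ is a symmetric function satisfying (\ref{sign}) and (\ref{growth}), $A$ is the least constant in (\ref{growth}), and $G(\mu)=\E_\mu g$. The goal is to prove $A\le A/2$. Fix a multiple $q$ of $5$ with $q\ge\max(4n,q_0)$, where $q_0$ is a large absolute constant. Call a compactly supported signed measure \emph{$q$-null} if it annihilates all polynomials of degree less than $q$. Let $\phi=\mathcal N(0,2)$.

\begin{lemma}[Small bias at perturbed Gaussians]\label{lem:orbit}
Let $\eps\le q^{-q/5}/20$. If $h$ is $q$-null, is carried by $[-1,1]$, and satisfies $\|h\|\le1$ and $h\ge-\frac1{10}dx$, then
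\[
|G(\phi+h)|\le\zeta A,\qquad\text{where }\ \zeta=Cn\,q^{-q/20}.
\]
\end{lemma}
The proof places a law close to $\phi+h$ in the middle of a long tilt inside $\N_\eps$. Both ends of the tilt are almost Gaussian and have smaller variance, and the bias in the middle lies between the biases at the ends.

The perturbations $h$ may have atoms, and they are rich enough to recover $g$. For $0\le k\le n$, let $a_k$ be the least constant such that
\[
|\langle g,\rho_1\otimes\dots\otimes\rho_n\rangle|\le a_k\,r\prod_i\|\rho_i\|
\]
whenever the signed measures $\rho_i$ are carried by a common interval of radius $r$ and at least $k$ of them are $q$-null. Clearly $a_k\le a_0=A$.
\begin{lemma}[Removing the moment conditions one at a time]\label{lem:descent}
Let $\eps\le q^{-q/5}/20$. Then $a_n\le q^{6n}\zeta A$, and $a_k\le4q^{6n}\zeta A+q^{10}a_{k+1}$ for $0\le k<n$.
\end{lemma}
The argument passes to a much larger scale, in the spirit of Marchaud's inequality \citep[Chapter 2]{DL}. The $n$ steps lose a factor $q^{O(n)}$ in total, and $\zeta$ outweighs this loss once $q$ is a large multiple of $n$.
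\begin{theorem}[Admissibility]\label{thm:adm}
There is an absolute constant $C$ with the following property. If $n\ge1$ and $0<\eps\le(2n)^{-Cn}$, then every estimator with mse at most $\sigma^2/n$ on $\N_\eps$ equals $\Xb_n$ at every point of $\R^n$.
\end{theorem}

\section{A scale-free skewness functional}\label{sec:fun}
The equivariant version of the correction in (\ref{kk}) is $\kappa_3/\kappa_2$, and by (\ref{tilt})
\begin{align}
\D(\kappa_3/\kappa_2)=\kappa_2(\gamma_4-\gamma_3^2).\label{basic}
\end{align}
This has the right sign. However, the expectation of a statistic is a polynomial in $\mu$, so $1/\kappa_2$ has to be approximated. Our approximation reaches accuracy $n^{-cn}$ only near the Gaussian laws. We therefore modify $\kappa_3/\kappa_2$ so that, away from them, it decreases fast enough to absorb a larger error.

From now on $n$ exceeds a large absolute constant $n_0$, and
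\[
J=2\lfloor\sqrt n/2\rfloor,\quad \eta=n^{-30J},\quad b=\lceil\log^2n\rceil,\quad k=\lfloor n/(10b)\rfloor,\quad d=\lceil n/2\rceil .
\]
Let $\mathcal K$ be the set of $\nu\in\N_0$ carried by $[-1,1]$ with $\sigma\ge n^{-6}$. Define
\[
Q_j=\sum_{i=4}^{j-1}(-1)^{j-1-i}\kappa_i\kappa_{2j-1-i},\qquad H=\sum_{j=5}^J\frac{Q_j}{\kappa_2^{\,j-1}},\qquad \Phi=\frac{\kappa_3}{\kappa_2}-\eta H,\qquad\Gamma=\sum_{j=3}^J\gamma_j^2 .
\]
The functionals $\Phi$ and $\D\Phi$ are translation invariant, and homogeneous of degrees one and two under scaling. Adding small cross terms to obtain strict decay is a device from hypocoercivity \citep{Villani}.
\begin{lemma}[Strict decrease away from the Gaussians]\label{lem:lyap}
On $\mathcal K$ we have $\D\Phi\le\frac12\kappa_2(\gamma_4-\eta\Gamma)$.
\end{lemma}
Call $\nu$ \emph{nearly Gaussian} if $\Gamma(\nu)\le n^{-4J}$. With $X,X'$ independent of law $\nu$, put
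\[
W(\nu)=(b-1)\int_0^{n^{13}}\Big(\E e^{-t(X-X')^2/4}\Big)^{2b}dt,\qquad z=1-\kappa_2W .
\]
For a Gaussian law, and with the upper limit replaced by $\infty$, $W$ would equal $1/\kappa_2$.
\begin{lemma}[Reciprocal of the variance]\label{lem:recip}
On $\mathcal K$ we have $|z|\le1/2$. If $\nu\in\mathcal K$ is nearly Gaussian, then $|z|\le n^{-b/5}$, and every interval of length $\sigma n^{-1/8}$ has mass at most $2n^{-1/16}$.
\end{lemma}
We now truncate the series of $\kappa_2^{-p}=W^p(1-z)^{-p}$ and set
\[
V_p=W^p\sum_{l=0}^{k-1}\binom{p+l-1}{l}z^l,\qquad F=\kappa_3V_1-\eta\sum_{j=5}^JQ_jV_{j-1}.
\]
Unbiased estimation of a polynomial approximant is a standard way to reduce bias; see \citet{LNS}.
\begin{proposition}[A polynomial surrogate]\label{prop:poly}
There is a Borel $f:[-1,1]^d\to\R$ with $|f|\le e^{Cn/\log n}$ such that $F(\nu)=\int f\,d\nu^{\otimes d}$ for all laws $\nu$ on $[-1,1]$. On $\mathcal K$,
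\[
|F-\Phi|+|\D F-\D\Phi|\le n^{-n/60}+n^{-20}\eta\Gamma .
\]
\end{proposition}

\section{Strict domination and the critical sample size}\label{sec:dom}
To pass from $\mathcal K$ to arbitrary laws, we use the first $n-d$ observations as a pilot sample. Let $Y_-$ and $Y_+$ be the $\lfloor n/100\rfloor$-th smallest and the $\lfloor n/100\rfloor$-th largest of them, and put
\[
x_0=\tfrac12(Y_-+Y_+),\qquad r=n^5(Y_+-Y_-),\qquad I=[x_0-r,x_0+r].
\]
If $r>0$ and the last $d$ observations all lie in $I$, define
\begin{align}
g_n=r\,f\Big(\frac{X_{n-d+1}-x_0}{r},\dots,\frac{X_n-x_0}{r}\Big).\label{gn}
\end{align}
Otherwise let $g_n=0$. This statistic is translation invariant and positively homogeneous of degree one. Discarding the tails outside $I$ lowers the fourth cumulant, and this gain pays for the errors caused by the random window.
\begin{theorem}[A scale-free replacement for $\mathrm T_n$]\label{thm:dom}
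For $n\ge n_0$ and every $\mu\in\N_0$,
\[
\E[Sg_n]\le\sigma^2\Big(\frac{\gamma_4}{8}+n^{-n/460}\Big),\qquad \E g_n^2\le M_n\sigma^2,\qquad\text{where } M_n=e^{Cn/\log n}.
\]
\end{theorem}
\begin{corollary}[Critical sample size]\label{cor}
For $\eps\in(0,2]$, let $n_1$ be the least integer $n_1\ge n_0$ with $n_1^{-n_1/500}\le\eps$. For every $n\ge n_1$, the estimator
\[
\Xh=\Xb_n+\frac{\eps}{10\,nM_{n_1}}\,g_{n_1}(X_1,\dots,X_{n_1})
\]
satisfies
\begin{align}
\E(\Xh-m)^2\le\frac{\sigma^2}{n}\Big(1-\frac{\eps^2}{100\,nM_{n_1}}\Big)\qquad\text{for all }\mu\in\N_\eps.\label{gain}
\end{align}
As $\eps\to0$, we have $M_{n_1}=\eps^{-o(1)}$ and $n^\star(\eps)\asymp\log(1/\eps)/\log\log(1/\eps)$.
\end{corollary}
For $n$ of the order of $n_1$, the relative gain in (\ref{gain}) is $\eps^{2+o(1)}$. It is small, but its exponent cannot be improved.
\begin{proposition}[Limit on the uniform gain]\label{prop:gain}
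Let $\eps\le1/4$. For every $n$ and every estimator, $\sup_{\mu\in\N_\eps}n\,\E(\Xh-m)^2/\sigma^2\ge1-C\eps^2$. Moreover, some $\mu\in\N_\eps$ has $\chi^2(\mu\,\|\,\mathcal N(0,1))\le C\eps^2$.
\end{proposition}

\section{Conclusion and future work}
With a known bound on the variance, excess kurtosis at most $-\eps$ makes the empirical average inadmissible from three observations on. Without such a bound, the number of observations required is of order $\log(1/\eps)/\log\log(1/\eps)$. Our constants are far apart and $n_0$ is very large, so (\ref{gn}) serves to locate the threshold and is not meant for practical use. We do not know whether $n^\star(\eps)\log\log(1/\eps)/\log(1/\eps)$ converges, nor for which $\eps$ one has $n^\star(\eps)=3$.

\begin{thebibliography}{99}
\bibitem[Anderson and Philpott(2022)]{AP} E.~Anderson and A.~Philpott. Improving sample average approximation using distributional robustness. \emph{INFORMS Journal on Optimization}, 4:90--124, 2022.
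\bibitem[Catoni(2012)]{Catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185, 2012.
\bibitem[Cohen and Kuo(1985)]{CK} M.~P. Cohen and L.~Kuo. The admissibility of the empirical distribution function. \emph{Ann. Statist.}, 13:262--271, 1985.
\bibitem[DeVore and Lorentz(1993)]{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Devroye et~al.(2016)]{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725, 2016.
\bibitem[Ghosh and Sinha(1981)]{GS} J.~K. Ghosh and B.~K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.}, 9:1334--1338, 1981.
\bibitem[Gill and Levit(1995)]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
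\bibitem[Gotoh et~al.(2021)]{GKL} J.~Gotoh, M.~J. Kim, and A.~E.~B. Lim. A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342, 2021.
\bibitem[Hodges and Lehmann(1951)]{HL} J.~L. Hodges and E.~L. Lehmann. Some applications of the Cram\'er--Rao inequality. In \emph{Proc. Second Berkeley Symposium}, pages 13--22, 1951.
\bibitem[Kagan(1966)]{Kagan} A.~M. Kagan. On the estimation theory of location parameter. \emph{Sankhy\=a A}, 28:335--352, 1966.
\bibitem[Kagan et~al.(1965)]{KLR} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. On a characterization of the normal law based on a property of the sample average. \emph{Sankhy\=a A}, 27:405--406, 1965.
\bibitem[Kagan and Zinger(1973)]{KZ} A.~M. Kagan and A.~A. Zinger. Sample mean as an estimator of the location parameter in presence of the nuisance scale parameter. \emph{Sankhy\=a A}, 35, 1973.
\bibitem[Koumpis and Kalogerias(2024)]{KK} N.~Koumpis and D.~Kalogerias. A distributionally robust estimator that dominates the empirical average. arXiv:2402.10418, 2024.
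\bibitem[Lepski et~al.(1999)]{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem[Levit(1985)]{Levit} B.~Ya. Levit. Second order asymptotic optimality and positive solutions of the Schr\"odinger equation. \emph{Teor. Veroyatnost. i Primenen.}, 30, 1985.
\bibitem[Meeden et~al.(1985)]{MGV} G.~Meeden, M.~Ghosh, and S.~Vardeman. Some admissible nonparametric and related finite population sampling estimators. \emph{Ann. Statist.}, 13:811--817, 1985.
\bibitem[Stone(1975)]{Stone} C.~J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.}, 3:267--284, 1975.
\bibitem[Villani(2009)]{Villani} C.~Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.}, 202(950), 2009.
\bibitem[Zinger(1976)]{Zinger} A.~A. Zinger. An $\varepsilon$-admissibility condition on the sample mean as an estimator of a location parameter in the presence of a nuisance scale parameter. \emph{Zap. Nauchn. Sem. LOMI}, 61:25--37, 1976.
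\end{thebibliography}

\appendix
\section{Appendix A (Proofs of Sections \ref{sec:tilt}, \ref{sec:adm})}

\begin{proof}[Proof of Proposition \ref{prop:three}]
By the remark after (\ref{risk}) we may take $n=3$. Let $w$ be the range of the sample and $g=\mathrm T_3\one\{w\le L\}$. By translation invariance, assume $m=0$. We have
\[
\mathrm T_3=\tfrac2{27}\sum_iX_i^3-\tfrac19\sum_{i\ne j}X_i^2X_j+\tfrac49X_1X_2X_3,\qquad\text{so}\qquad\E[S\mathrm T_3]=\tfrac29\kappa_4 .
\]
In the quartic form $S\mathrm T_3$ the monomials $X_i^4$ have positive coefficients, and every other monomial has all its exponents at most $3$. Also $\one\{w>L\}\le\sum_i|X_i|/L$, and $\E|X|^j\le3\sigma^j$ for $j\le4$. Hence $\E[S\mathrm T_3\one\{w>L\}]\ge-C\sigma^5/L$. Taking $L=9Cs/\eps$ gives $\E[Sg]\le-\eps\sigma^4/9$. Finally $\E g^2\le L^2\E w^4\le CL^2\sigma^4$. By (\ref{risk}), $\Xb_3+c\eps L^{-2}g$ has the required property.
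\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
The triangle inequality gives $\E g^2\le4\sigma^2/n$ on $\N_\eps$, and then (\ref{risk}) gives (\ref{sign}). For $x\in[x_0-r,x_0+r]^n$ let
\begin{align}
\mu^x=\frac9{20}(\delta_{x_0-r}+\delta_{x_0+r})+\frac1{10n}\sum_i\delta_{x_i}.\label{mux}
\end{align}
Its mean is within $r/10$ of $x_0$, its variance lies in $[0.89r^2,r^2]$, and its fourth central moment is at most $(1.1r)^4$. So its kurtosis is below $2$ and $\mu^x\in\N_1\subset\N_\eps$. Therefore $(10n)^{-n}g(x)^2\le\E_{\mu^x}g^2\le4r^2$.
\end{proof}

We use two elementary facts below. First, for $r>0$ the \emph{rescaling} $x\mapsto g(x_0+rx_1,\dots,x_0+rx_n)/r$ again satisfies (\ref{sign}) and (\ref{growth}), with the same $A$ and $a_k$. Second, suppose that $\mu$ and $\nu$ have second moments at most $3$ about a common point $x_0$. Since $g(x)^2\le A^2\sum_i(x_i-x_0)^2$ and $\|\mu^{\otimes n}-\nu^{\otimes n}\|\le n\|\mu-\nu\|$, the Cauchy--Schwarz inequality gives
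\begin{align}
|G(\mu)-G(\nu)|\le CnA\,\|\mu-\nu\|^{1/2}.\label{cont}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:orbit}]
\emph{Step 1: a long platykurtic tilt.} Let $\ell=q^{q/5}$, and let $\beta$ be the law of $Z+\ell^{-1/2}\sum_{i\le\ell}\xi_i$, where the $\xi_i$ are independent symmetric signs. Its cumulant generating function is $K(t)=t^2/2+\ell\log\cosh(t/\sqrt\ell)$. With $\theta=\tanh(t/\sqrt\ell)$,
\[
K''(t)=2-\theta^2,\qquad K''''(t)=-\frac2\ell(1-\theta^2)(1-3\theta^2).
\]
Let $t_0=\sqrt\ell\,\operatorname{artanh}(1/2)$. Then $K''''\le-3/(8\ell)$ on $[-t_0,t_0]$, and $K''(\pm t_0)=7/4$.

By Jensen's inequality, the density of $\beta$ on $[-1,1]$ is at least $e^{-1}/\sqrt{2\pi}>1/10$. The density of $\phi$ also exceeds $1/10$ there. So $\mu=\beta+h$ and $\phi+h$ are probability measures. The cumulant generating function of $\mu$ is $K+\log(1+u)$, where $u(t)=e^{-K(t)}\int e^{tx}dh$. As $h$ is $q$-null, Taylor's formula gives
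\[
\Big|\int x^ie^{tx}dh\Big|\le\frac{|t|^{q-i}e^{|t|}}{(q-i)!},\qquad0\le i\le4 .
\]
We have $K\ge t^2/2$, $|K'|\le2|t|$, and $|K''|,|K'''|,|K''''|\le2$. So the derivatives of $e^{-K}$ of order at most four are bounded by $C(1+|t|)^4e^{-t^2/2}$. For $0\le i\le4$ it follows that
\[
\sup_t|u^{(i)}(t)|\le C\max_{q-4\le j\le q}\ \sup_t\frac{|t|^je^{-t^2/4}}{j!}\le C\max_{q-4\le j\le q}\Big(\frac{2e}{j}\Big)^{j/2}\le q^{-q/4}=\ell^{-5/4}.
\]
Thus the first four cumulants of $\mu_t$ and $\beta_t$ differ by at most $C\ell^{-5/4}$. For $|t|\le t_0$ this gives $\kappa_4(\mu_t)\le-1/(4\ell)$ and $\kappa_2(\mu_t)^2\le5$, so $\mu_t\in\N_\eps$. By (\ref{tilt}) and (\ref{sign}),
\begin{align}
G(\mu_{t_0})\le G(\mu)\le G(\mu_{-t_0}).\label{sandwich}
\end{align}

\emph{Step 2: Gaussian approximation.} Under $\beta_t$ the variable $Z$ is shifted by $t$, and the signs remain independent, with mean $\theta$. If $|\psi|\le1$, the third derivative of $x\mapsto\E\psi(x+Z)$ is bounded by $C$. Replacing the signs one at a time by Gaussians with the same mean and variance therefore costs $C\ell^{-3/2}$ each. Hence
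\[
\|\beta_t-\mathcal N(K'(t),K''(t))\|\le C\ell^{-1/2}.
\]
In particular $\|\mu-(\phi+h)\|\le C\ell^{-1/2}$. Moreover $\mu_t=(\beta_t+e^{tx-K(t)}h)/(1+u(t))$, so $\|\mu_{\pm t_0}-\beta_{\pm t_0}\|\le Ce^{t_0-t_0^2/2}\le C\ell^{-1/2}$. By the cumulant bounds of Step 1, (\ref{cont}) applies to these laws, with $x_0=0$ or $x_0=K'(\pm t_0)$.

Let $\alpha=\sup_{x_0\in\R,\,s>0}|G(\mathcal N(x_0,s^2))|/s$, which is at most $A\sqrt n$. From (\ref{cont}) and (\ref{sandwich}),
\begin{align}
|G(\phi+h)|\le\sqrt{7/4}\;\alpha+CnA\ell^{-1/4}.\label{alpha}
\end{align}
All rescalings of $g$ have the same $\alpha$. Applying (\ref{alpha}) to each of them with $h=0$ gives $\sqrt2\,\alpha\le\sqrt{7/4}\,\alpha+CnA\ell^{-1/4}$. So $\alpha\le CnA\ell^{-1/4}$, and (\ref{alpha}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
We use Markov's inequality \citep[Chapter 4]{DL}: on an interval of radius $r$, a polynomial $P$ of degree at most $j$ satisfies $\sup|P'|\le(j^2/r)\sup|P|$.

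\emph{Step 1: polarization.} Let $h_1,\dots,h_k$ be $q$-null and carried by $[-1,1]$, with $\|h_i\|\le1$. We claim that
\begin{align}
|\langle g,h_1\otimes\dots\otimes h_k\otimes\phi^{\otimes(n-k)}\rangle|\le q^{6n}\zeta A.\label{polar}
\end{align}
The Jordan parts $h_{i,+}$ and $h_{i,-}$ have mass at most $1/2$ and the same moments of order less than $q$. These are also the moments of $w_i\,dx$ on $[-1,1]$, where $w_i=\sum_{j<q}\frac{2j+1}2P_j\int P_j\,dh_{i,+}$ and $P_j$ is the $j$th Legendre polynomial. Since $|P_j|\le1$, we have $|w_i|\le q^2/4$. So $h_i=h_i^+-h_i^-$, where $h_i^\pm=h_{i,\pm}-w_i\,dx$ is $q$-null, $\|h_i^\pm\|\le q^2$ and $h_i^\pm\ge-q^2dx$.

Fix one of the $2^k$ choices of signs. The polynomial $s\mapsto G(\phi+\sum_is_ih_i^\pm)$ has degree at most $n$. By Lemma \ref{lem:orbit}, its modulus is at most $\zeta A$ on $[0,1/(10nq^2)]^k$. By Markov's inequality in each variable, its coefficient of $s_1\cdots s_k$ has modulus at most $(20n^3q^2)^k\zeta A$. By the symmetry of $g$, this coefficient is $\frac{n!}{(n-k)!}\langle g,h_1^\pm\otimes\dots\otimes h_k^\pm\otimes\phi^{\otimes(n-k)}\rangle$. Summing over the signs proves (\ref{polar}), because $40n^3q^2\le q^6$. The case $k=n$, applied to all rescalings, gives the bound on $a_n$.

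\emph{Step 2: splitting at a larger scale.} Put $R=32n^3q^4$. Let $j\in\{1,2\}$, and let $\rho$ be a $j$-null measure on $[-r,r]$. If $\deg P<q$, then Taylor's formula and Markov's inequality give
\[
\Big|\int P\,d\rho\Big|\le\|\rho\|\,r^j\sup_{[-r,r]}|P^{(j)}|\le\|\rho\|\,(q^2/R)^j\sup_{[-Rr,Rr]}|P| .
\]
By the Hahn--Banach and Riesz theorems, $\rho=\rho'+\rho''$ for measures on $[-Rr,Rr]$ such that $\rho'$ is $q$-null and $\|\rho''\|\le(q^2/R)^j\|\rho\|$. In particular $\|\rho''\|\le\|\rho\|$ and $\|\rho'\|\le2\|\rho\|$.

Now let $p=n-k\ge1$ and fix $h_1,\dots,h_k$ as in Step 1. Let $v$ be the symmetric function on $\R^p$ obtained by integrating $g$ against $h_1\otimes\dots\otimes h_k$. Put $\Delta=4Ra_{k+1}+q^4a_k/R$. Let $r\ge1$, and let the dots below stand for probability measures on $[-r,r]$. For measures $\rho,\rho_1,\rho_2$ on $[-r,r]$,
\begin{align}
|\langle v,\rho\otimes\cdots\rangle|&\le r\Delta\|\rho\|&&\text{if $\rho$ is $2$-null},\label{one}\\
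|\langle v,\rho_1\otimes\rho_2\otimes\cdots\rangle|&\le r\Delta\|\rho_1\|\|\rho_2\|&&\text{if $\rho_1,\rho_2$ are $1$-null}.\label{two}
\end{align}
Indeed, write $\rho=\rho'+\rho''$ and $\rho_1\otimes\rho_2=\rho_1'\otimes\rho_2+\rho_1''\otimes\rho_2'+\rho_1''\otimes\rho_2''$. On the interval of radius $Rr$, bound the terms with a singly primed factor using $a_{k+1}$, and the remaining term using $a_k$.

\emph{Step 3: comparison with Gaussian variables.} Let $\nu_1,\dots,\nu_p$ be probability measures on $[-r,r]$, $r\ge1$, whose means sum to zero, and let $\rho_i=\nu_i-\delta_0$. Telescoping twice writes $\bigotimes_i\nu_i-\delta_0^{\otimes p}$ as a sum of terms of two kinds. There are $p$ terms with one factor $\rho_i$ and all other factors $\delta_0$. There are $\binom p2$ terms with two factors $\rho_i,\rho_j$ and probability measures elsewhere. Since $v$ is symmetric, the terms of the first kind contribute $\langle v,(\sum_i\rho_i)\otimes\delta_0^{\otimes(p-1)}\rangle$, and $\sum_i\rho_i$ is $2$-null. By (\ref{one}) and (\ref{two}),
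\begin{align}
\big|\langle v,\nu_1\otimes\dots\otimes\nu_p\rangle-v(0)\big|\le\Big(2p+4\binom p2\Big)r\Delta\le2n^2r\Delta.\label{affine}
\end{align}
Let $y\in[-1,1]^p$ with $\sum_iy_i=0$. Apply (\ref{affine}) first with $\nu_i=\delta_{y_i}$ and $r=1$. Apply it again with $\nu_i=\frac12(\delta_{Y_i}+\delta_{-Y_i})$ and $r=1+\sum_i|Y_i|$, where the $Y_i$ are independent with law $\phi$, and average over them. Since $\E r\le3n$, the two bounds and (\ref{polar}) give
\[
|v(y)|\le|\langle v,\phi^{\otimes p}\rangle|+8n^3\Delta\le q^{6n}\zeta A+8n^3\Delta .
\]
In the definition of $a_k$ it suffices to let the $p$ unconstrained measures be point masses. An interval of radius $r$ containing these points lies in the interval of radius $2r$ centered at their average. Rescaling that interval to $[-1,1]$ yields
\[
a_k\le2q^{6n}\zeta A+16n^3\Delta=2q^{6n}\zeta A+2^{11}n^6q^4a_{k+1}+\tfrac12a_k .
\]
The claim follows, because $a_k<\infty$ and $(4n)^6\le q^6$.
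\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
Take $q=C_1n$, where $C_1\ge\max(400,q_0)$ is a large absolute multiple of $5$. For $C$ large, $\eps\le(2n)^{-Cn}$ implies $\eps\le q^{-q/5}/20$. Let $\Xb_n+g_0$ have mse at most $\sigma^2/n$ on $\N_\eps$, and let $g$ be the average of $g_0$ over all permutations of its arguments. By Lemma \ref{lem:growth}, $g_0$ satisfies (\ref{sign}) and (\ref{growth}), and hence so does $g$. Iterating Lemma \ref{lem:descent},
\[
A=a_0\le4(n+1)q^{16n}\zeta A\le Cn^2q^{-4n}A\le A/2 .
\]
So $A=0$ and $g=0$. Then $\E[Sg_0]=\E[Sg]=0$, and (\ref{risk}) forces $\E_\mu g_0^2=0$ for every $\mu\in\N_\eps$. The laws (\ref{mux}) show that $g_0(x)=0$ for every $x$.
\end{proof}

\section{Appendix B (Proofs of Sections \ref{sec:fun}, \ref{sec:dom})}
Except in the last two proofs, inequalities are asserted for $n\ge n_0$. Constants in $O(\cdot)$ are absolute.

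We say that a functional of laws on a given interval has \emph{degree} at most $j$ and \emph{size} at most $M$ if it equals $\int\psi\,d\nu^{\otimes j}$ for a kernel with $|\psi|\le M$. Under products, degrees add and sizes multiply. Such a functional is $jM$-Lipschitz in total variation. On $[-1,1]$, its derivative $\D$ is bounded by $2jM$, by (\ref{tilt}). Recall the formula
\[
\kappa_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{E\in\pi}\E X^{|E|},
\]
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. It shows that on $[-s,s]$ the cumulant $\kappa_j$ has degree at most $j$ and size at most $(js)^j$. In particular,
\begin{align}
|\gamma_j|\le B\equiv n^{14J}\quad\text{on $\mathcal K$, for $j\le2J$}.\label{B}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
By (\ref{tilt}) the sum $\D Q_j$ telescopes to $\kappa_j^2+(-1)^{j-1}\kappa_4\kappa_{2j-4}$. With $\bar Q_j=Q_j/\sigma^{2j-1}$, this and (\ref{basic}) give
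\[
\frac{\D\Phi}{\kappa_2}=\gamma_4-\gamma_3^2-\eta\sum_{j=5}^J\Big(\gamma_j^2+(-1)^{j-1}\gamma_4\gamma_{2j-4}-(j-1)\gamma_3\bar Q_j\Big).
\]
By (\ref{B}), $|\bar Q_j|\le B\sum_{i=4}^J|\gamma_i|\le B\sqrt{J\Gamma}$. Therefore
\[
\sum_{j=5}^J(j-1)|\gamma_3\bar Q_j|\le J^{5/2}B|\gamma_3|\sqrt\Gamma\le\tfrac12\Gamma+\tfrac12J^5B^2\gamma_3^2 .
\]
Since $-2\le\gamma_4\le0$, we also have $\sum_{j=5}^J\gamma_j^2\ge\Gamma-\gamma_3^2-2|\gamma_4|$. Altogether,
\[
\frac{\D\Phi}{\kappa_2}\le-|\gamma_4|\big(1-\eta(2+JB)\big)-\gamma_3^2\big(1-\eta(1+\tfrac12J^5B^2)\big)-\tfrac12\eta\Gamma .
\]
Both brackets exceed $1/2$, because $\eta B^2=n^{-2J}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recip}]
Let $Y=(X-X')/(\sigma\sqrt2)$ and $L(s)=\E e^{-sY^2/2}$. Then $L$ is non-increasing and
\[
\kappa_2W=(b-1)\int_0^{n^{13}\sigma^2}L(s)^{2b}\,ds,\qquad n\le n^{13}\sigma^2\le n^{13}.
\]
Since $\E Y^2=1$ and $\E Y^4\le3$, on $[0,1]$ we have $1-s/2\le L(s)\le1-s/2+3s^2/8\le1-s/8$. Substituting $s=u/b$ and applying dominated convergence to these bounds shows that $(b-1)\int_0^1L^{2b}\to1$, uniformly in $\nu$. The remaining part is at most $bn^{13}(7/8)^{2b}$, which tends to $0$. Hence $|z|\le1/2$.

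Suppose now that $\nu$ is nearly Gaussian. The cumulants of $Y$ of orders $3,\dots,J$ have modulus at most $n^{-2J}$. Writing moments as sums over partitions gives $|\E Y^j-\E Z^j|\le j^jn^{-2J}\le n^{-J}$ for $j\le J$. As $J$ is even, Taylor's formula gives, for $u^2\le J/10$,
\[
\big|\E e^{iuY}-e^{-u^2/2}\big|\le n^{-J}e^{|u|}+\frac{3u^J\,\E Z^J}{J!}\le n^{-J}e^{|u|}+3\Big(\frac{eu^2}{J}\Big)^{J/2}\le4\cdot3^{-J/2}.
\]
We have $L(s)=\E e^{i\sqrt sZY}$ with $Z$ independent of $Y$. So for $s\le s_0\equiv n^{1/4}$,
\[
\big|L(s)-(1+s)^{-1/2}\big|\le4\cdot3^{-J/2}+2\,\Prob\big(Z^2>J/(10s_0)\big)\le e^{-n^{1/5}}.
\]
In particular $L(s)\le2n^{-1/8}$ for all $s\ge s_0$. Since $(b-1)\int_0^\infty(1+s)^{-b}ds=1$,
\[
|z|\le2b^2s_0e^{-n^{1/5}}+(1+s_0)^{1-b}+bn^{13}(2n^{-1/8})^{2b}\le n^{-b/5}.
\]
Finally, an interval $E$ of length $\sigma n^{-1/8}$ satisfies $e^{-1/4}\nu(E)^2\le L(s_0)\le2n^{-1/8}$.
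\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
The functionals $W$ and $z$ have degrees at most $4b$ and $4b+2$, and sizes at most $n^{14}$. So $F$ has degree at most $2J+4bJ+(4b+2)k\le d$ and size at most $n^{C(J+k)}\le e^{Cn/\log n}$. The kernel $f$ is obtained by evaluating the factors of each product on disjoint groups of variables.

For $1\le p\le J$ we have $\kappa_2^{-p}-V_p=\kappa_2^{-p}\psi_p(z)$, where
\[
\psi_p(z)=1-(1-z)^p\sum_{l<k}\binom{p+l-1}{l}z^l=k\binom{p+k-1}{k}\int_0^zt^{k-1}(1-t)^{p-1}dt .
\]
The second equality is checked by differentiation. Thus $|\psi_p(z)|$ and $|\psi_p'(z)|$ are at most $(2n)^J|z|^{k-1}$ for $|z|\le1/2$. Now
\[
\Phi-F=\frac{\kappa_3}{\kappa_2}\psi_1(z)-\eta\sum_{j=5}^J\frac{Q_j}{\kappa_2^{\,j-1}}\psi_{j-1}(z).
\]
On $\mathcal K$, the coefficients of the $\psi_p(z)$ and their derivatives $\D$ are at most $n^{CJ}$ in modulus, and $|\D z|\le n^{15}$. Hence $|F-\Phi|+|\D F-\D\Phi|\le n^{CJ}|z|^{k-1}$.

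If $\nu$ is nearly Gaussian, Lemma \ref{lem:recip} bounds this by $n^{CJ-b(k-1)/5}\le n^{-n/60}$. Otherwise $\eta\Gamma>n^{-34J}$. Since $k/(J\log n)\to\infty$, the bound is then at most $n^{CJ}2^{1-k}\le n^{-20}\eta\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
By equivariance assume $m=0$ and $\sigma=1$, and put $\eps=-\gamma_4(\mu)\ge0$. Let $M=e^{Cn/\log n}$ be the bound on $|f|$. Since $r\le2n^5\max_i|X_i|$ and $\E X^4\le3$,
\begin{align}
(\E g_n^4)^{1/4}\le2n^5(3n)^{1/4}M\le n^6M.\label{four}
\end{align}
This proves the bound on $\E g_n^2$. Write $S=S_1+S_2$, where $S_1$ is the sum of the pilot sample.

\emph{Step 1: the good event.} Represent the pilot sample as the quantile function of $\mu$ evaluated at independent uniform variables. Let $U_-<U_+$ be the uniform order statistics that give $Y_-$ and $Y_+$. The window $I$ and the event
\[
\mathcal G=\{U_-\ge1/n,\ \ U_+\le1-1/n,\ \ Y_+-Y_-\ge1/n\}
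\]
are determined by $U_\pm$. On $\mathcal G$, Chebyshev's inequality gives $|Y_\pm|\le\sqrt n$. So $n^4\le r\le2n^{11/2}$ and $[-n^3,n^3]\subset I\subset[-n^6,n^6]$.

Given $U_\pm$, the uniform variables below $U_-$ are distributed as a uniform sample from $(0,U_-)$. On $\mathcal G$, each of the corresponding observations has conditional absolute mean at most $\E|X|/U_-\le n$. The same holds above $U_+$, and the other pilot observations have modulus at most $\sqrt n$. Therefore
\begin{align}
\E\big[|S_1|\,\big|\,U_\pm\big]\le n^2\quad\text{on }\mathcal G.\label{score}
\end{align}

A union bound gives
\begin{align}
\Prob(U_-<1/n)=\Prob(U_+>1-1/n)\le2^nn^{-\lfloor n/100\rfloor}.\label{ord}
\end{align}
By H\"older's inequality $\E|X|\ge3^{-1/2}$. Since $\E X=0$, we get $12^{-1/2}\le\E\max(X,0)\le0.08+\Prob(X>0.08)^{1/2}$. Thus $\Prob(X>0.08)\ge1/25$, and likewise $\Prob(X<-0.08)\ge1/25$. The pilot sample has size $\lfloor n/2\rfloor$, so Hoeffding's inequality gives $Y_+-Y_->0.16$ except with probability $e^{-cn}$. Hence
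\begin{align}
\Prob(\mathcal G^c)\le e^{-cn}.\label{bad}
\end{align}

\emph{Step 2: conditioning on the window.} Work on $\mathcal G$. Let $\mu_I$ be $\mu$ conditioned on $I$, let $\nu_I$ be its image under $x\mapsto(x-x_0)/r$, and let $\Gamma_I=\Gamma(\mu_I)=\Gamma(\nu_I)$. Put $\tau=\int_{I^c}x^4d\mu\le3$. Then $\int_{I^c}|x|^jd\mu\le\tau n^{-3(4-j)}$ for $0\le j\le3$. Expressing cumulants through raw moments, we find that $m(\mu_I)$, $\kappa_2(\mu_I)-1$ and $\kappa_3(\mu_I)-\kappa_3(\mu)$ are $O(\tau n^{-3})$, and that
\[
\kappa_4(\mu_I)=-\eps-\tau+O(\tau n^{-3})\le-\eps-\tau/2 .
\]
In particular $\nu_I\in\mathcal K$. Lemma \ref{lem:lyap} and homogeneity give
\begin{align}
\D\Phi(\mu_I)\le-\tfrac15(\eps+\tau+\eta\Gamma_I).\label{drift}
\end{align}

Next we compare $\Phi(\mu_I)$ with a deterministic number. Let $\mu_*$ be $\mu$ conditioned on $[-n^6,n^6]$, and let $\Phi_*=\kappa_3(\mu)-\eta H(\mu_*)$. Both $\mu_I$ and $\mu_*$ are carried by $[-n^6,n^6]$ and have variance in $[1/2,2]$. On that interval $Q_j$ has degree at most $2J$ and size at most $Jn^{14J}$. So for such laws, $|H|$ and its Lipschitz constant in total variation are at most $n^{16J}\le1/\eta$. Since $\|\mu_I-\mu_*\|\le4\mu(I^c)\le4\tau n^{-12}$,
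\begin{align}
|\Phi_*|\le3,\qquad|\Phi(\mu_I)-\Phi_*|\le C\tau n^{-3}.\label{ref}
\end{align}

Put $F_I=rF(\nu_I)$ and $F_I'=r^2\D F(\nu_I)$. By Proposition \ref{prop:poly} and (\ref{B}),
\begin{align}
|F_I-\Phi(\mu_I)|+|F_I'-\D\Phi(\mu_I)|\le\omega\equiv n^{12-n/60}+n^{-8}\eta\Gamma_I\le1.\label{omega}
\end{align}
In particular $|F_I|\le C$.

\emph{Step 3: the cross term.} Let $p_I=\mu(I)^d$, so that $1-p_I\le\tau n^{-11}$ on $\mathcal G$. By (\ref{gn}) and (\ref{tilt}), on $\mathcal G$,
\[
\E[g_n\mid\text{pilot}]=p_IF_I,\qquad\E[S_2g_n\mid\text{pilot}]=p_I\big(F_I'+d\,m(\mu_I)F_I\big).
\]
From (\ref{drift}) and (\ref{omega}),
\[
\E[\one_{\mathcal G}S_2g_n]\le\E\Big[\one_{\mathcal G}\Big(-\tfrac16(\eps+\tau+\eta\Gamma_I)+\omega+C\tau n^{-2}\Big)\Big].
\]
By (\ref{ref}) and (\ref{omega}), $|p_IF_I-\Phi_*|\le C\tau n^{-3}+\omega$, and this bound is a function of $U_\pm$. Also $\E[\one_{\mathcal G}S_1]=-\E[\one_{\mathcal G^c}S_1]$. With (\ref{score}) this yields
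\[
\E[\one_{\mathcal G}S_1g_n]\le3\sqrt{n\,\Prob(\mathcal G^c)}+\E\big[\one_{\mathcal G}(C\tau n^{-1}+n^2\omega)\big].
\]
By H\"older's inequality and (\ref{four}), $\E[\one_{\mathcal G^c}Sg_n]\le n^{13/2}M\,\Prob(\mathcal G^c)^{1/4}$. Add the three bounds. The negative term absorbs all errors proportional to $\tau$ or to $\eta\Gamma_I$, and we obtain
\begin{align}
\E[Sg_n]\le-\tfrac17\,\E\big[\one_{\mathcal G}(\eps+\eta\Gamma_I)\big]+2n^{14-n/60}+n^7M\,\Prob(\mathcal G^c)^{1/4}.\label{main}
\end{align}

\emph{Step 4: the last term of (\ref{main}).} Suppose first that no outcome in $\mathcal G$ makes $\nu_I$ nearly Gaussian. Then $\eta\Gamma_I>n^{-34J}=e^{-o(n)}$ throughout $\mathcal G$. By (\ref{bad}) the last term is at most $e^{-cn}$, so it is absorbed by $-\frac17\E[\one_{\mathcal G}\eta\Gamma_I]$.

Suppose instead that some outcome in $\mathcal G$ makes $\nu_I$ nearly Gaussian. Apply Lemma \ref{lem:recip} to that $\nu_I$. Every interval $E$ of length $2/n$ then has $\mu(E)\le\mu_I(E)+\mu(I^c)\le3n^{-1/16}$. If $Y_+-Y_-<1/n$, some $\lceil n/4\rceil+1$ pilot observations are within $1/n$ of one another, which has probability at most $2^n(3n^{-1/16})^{n/4}$. Together with (\ref{ord}) this gives $\Prob(\mathcal G^c)\le n^{-n/110}$. So the last term is at most $n^{-n/450}$.

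In both cases $\Prob(\mathcal G)\ge7/8$, and (\ref{main}) gives $\E[Sg_n]\le-\eps/8+n^{-n/460}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $n_0$ large, the choice of $n_1$ gives $n_1^{-n_1/460}\le\eps/40$. The observations after the $n_1$-th are independent of $g_{n_1}$, so Theorem \ref{thm:dom} gives $\E[Sg_{n_1}]\le-\eps\sigma^2/10$ on $\N_\eps$. By (\ref{risk}), the mse of $\Xb_n+\lambda g_{n_1}$ is at most $\sigma^2\big(1/n-\lambda\eps/(5n)+\lambda^2M_{n_1}\big)$ for $\lambda>0$. The value $\lambda=\eps/(10nM_{n_1})$ gives (\ref{gain}).

As $\eps\to0$ we have $n_1\log n_1\sim500\log(1/\eps)$. Hence $\log M_{n_1}=o(\log(1/\eps))$ and $n^\star(\eps)\le n_1\le C\log(1/\eps)/\log\log(1/\eps)$. Conversely, Theorem \ref{thm:adm} gives $Cn^\star\log(2n^\star)>\log(1/\eps)$, which is the matching lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gain}]
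Let $w=2e^{-1/2}\eps$, and let $\mu$ have density $p(x)=(2\pi)^{-1/2}e^{-x^2/2}(1-2\eps\cos x)/(1-w)$. Its likelihood ratio to $\mathcal N(0,1)$ is uniformly $1+O(\eps)$, which gives the bound on $\chi^2$. For $j=0,2,4$, the numbers $\E[Z^j\cos Z]$ are $e^{-1/2}$, $0$ and $-2e^{-1/2}$. So $m=0$, $\sigma^2=1/(1-w)$ and $\gamma_4=-w-2w^2\le-\eps$.

The Fisher information $\mathcal I$ of the location family of $p$ satisfies
\[
\mathcal I-\sigma^{-2}=\E\Big(\frac{p'(X)}{p(X)}+\frac X{\sigma^2}\Big)^2=\E\Big(\frac{2\eps\sin X}{1-2\eps\cos X}-wX\Big)^2\le C\eps^2 .
\]
By the van Trees inequality \citep{GL} with increasingly wide priors, the maximal mse of any estimator over a location family with Fisher information $\mathcal I$ is at least $1/(n\mathcal I)$. All translates of $\mu$ lie in $\N_\eps$, and $1/(\mathcal I\sigma^2)\ge1-C\eps^2$.
\end{proof}

\end{document}
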